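# A Short Proof of High SNR Consistency for Residual Ratio Techniques

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual ratio minimization (RRM) and residual ratio thresholding with adaptation (RRTA) select a support from the iterates of orthogonal matching pursuit (OMP) without knowing the sparsity level or the noise variance. Kallummil and Kalyani showed that both are consistent at high signal to noise ratio (SNR) under the restricted isometry condition $\delta_{k_0+1}<1/\sqrt{k_0+1}$. Their proof combines a noisy recovery guarantee for OMP, a Beta quantile bound along the OMP path, a finite SNR analysis and a series expansion of the inverse Beta distribution function. We give a self-contained proof that needs none of these. Write the noise as $\sigma{\bf z}$ and hold ${\bf z}$ fixed. For almost every ${\bf z}$, the residual norms have order $1$ before iteration $k_0$ and order $\sigma$ from then on. Both consistency theorems follow by comparing powers of $\sigma$. The proof applies to any noise with a density. We also show that the known upper limit on the RRTA exponent is necessary.

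## I. Introduction

Let the observation ${\bf y}\in\mathbb{R}^n$ follow the linear regression model

$$
{\bf y}={\bf X}\boldsymbol{\beta}+{\bf w},\qquad {\bf w}=\sigma{\bf z},\qquad {\bf z}\sim\mathcal{N}({\bf 0}_n,{\bf I}_n). \tag{1}
$$

The design matrix ${\bf X}\in\mathbb{R}^{n\times p}$ is known and $n<p$. The task is to find the support $\mathcal{S}=\{j:\boldsymbol{\beta}_j\neq0\}$ when neither $\sigma>0$ nor the sparsity level $k_0=card(\mathcal{S})\geq1$ is available. Throughout, ${\bf X}$ and $\boldsymbol{\beta}$ are fixed and $\sigma$ tends to zero.

### A. Notations used

${\bf X}_{\mathcal{J}}$ and ${\bf a}_{\mathcal{J}}$ consist of the columns of ${\bf X}$ and the entries of ${\bf a}$ with indices in $\mathcal{J}$. ${\bf P}_{\mathcal{J}}$ is the orthogonal projector onto the column space $col({\bf X}_{\mathcal{J}})$, with ${\bf P}_{\emptyset}={\bf 0}$. The Beta function is $B(a,b)$, and the Beta distribution function is

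$$
F_{a,b}(x)=\frac{1}{B(a,b)}\int_0^x t^{a-1}(1-t)^{b-1}\,dt .
$$

"For small $\sigma$" means for all $\sigma$ in some interval $(0,\sigma_0)$. We write $f\asymp g$ if $cg\leq f\leq Cg$ for small $\sigma$, where $0<c\leq C<\infty$. The numbers $c$, $C$ and $\sigma_0$ may depend on everything except $\sigma$. In particular, they may depend on ${\bf z}$.

### B. High SNR consistency in linear regression

**Definition 1.** A support estimate $\hat{\mathcal{S}}$ is high SNR consistent (HSC) if $\mathbb{P}(\hat{\mathcal{S}}\neq\mathcal{S})\to0$ as $\sigma^2\to0$.

This property was studied for model order selection in [2], [3], and for compressive sensing algorithms that know $k_0$ or $\sigma^2$ in [4]. The main result of Kallummil and Kalyani [1] is that RRM and RRTA are HSC without this knowledge [1, Theorems 1 and 3].

The rule of minimizing the residual ratio goes back to their work on tuning free OMP, whose consistency under the exact recovery condition is the subject of [5, Theorem 2]. The revised article [6, Section IV-A] describes informally how the ratios behave before, at and after the iteration that completes the support. It also notes that the later ratios do not depend on the scale of the noise. Our proof starts from that picture. In the formal analyses of [1], [6], [7] and [8], the later ratios are controlled by Beta quantile bounds along the data dependent OMP path.

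### C. Contribution of this article

We prove Theorems 1 and 3 of [1] under their original hypotheses, without invoking any earlier result on OMP or on residual ratios. The simplification has three parts.

1. We fix ${\bf z}$ before letting $\sigma\to0$. OMP can visit only finitely many index sets, and on each of them the residual is an affine function of $\sigma$. The distribution of the residual ratios is therefore never needed.
2. We derive the required selection property of OMP, at the sharp restricted isometry constant, from one chain of inequalities.
3. We apply the Beta distribution function to both sides of the RRTA test. The test then compares $\sigma^q$ with $\sigma^{n-k_0}$ and with $1$.

Considering all candidate sets at once is a familiar device for information criteria. For example, Gohain and Jansson [9] normalize the residual energies by $\sigma^2$ and take a union bound over all overfitted models. The origin of the selection property is discussed in Remark 1.

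The article [1] also contains a separate finite SNR bound for RRM, its Theorem 2. We neither use nor reprove that bound.

### D. Organization of this article

Section II describes OMP and its selection property. Section III gives the orders of the residual norms and the two consistency theorems. Section IV concludes, and Appendices A–D contain the proofs.

## II. Index selection in OMP

OMP is run for a preset number $k_{max}$ of iterations, as in Table I. We assume

$$
k_0\leq k_{max}<n. \tag{2}
$$

The first inequality is a standing assumption of [1]. The second holds for the value $k_{max}=\lfloor(n+1)/2\rfloor$ used there, since condition (3) below forces $n\geq k_0+1\geq2$.

| Table I: OMP |
|---|
| **Initialization:** $\mathcal{S}_0=\emptyset$ and ${\bf r}^0={\bf y}$. Perform Steps 1–3 for $k=1,\dots,k_{max}$. |
| **Step 1:** Choose $t^k\notin\mathcal{S}_{k-1}$ to maximize $\lvert{\bf X}_{t}^T{\bf r}^{k-1}\rvert$. |
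| **Step 2:** Set $\mathcal{S}_k=\mathcal{S}_{k-1}\cup\{t^k\}$. |
| **Step 3:** Set ${\bf r}^k=({\bf I}_n-{\bf P}_{\mathcal{S}_k}){\bf y}$. |

Excluding $\mathcal{S}_{k-1}$ in Step 1 does not change the maximum, because those columns are orthogonal to ${\bf r}^{k-1}$. Ties, here and below, may be broken by any measurable rule.

The restricted isometry constant (RIC) $\delta_m$ is the least $\delta\geq0$ such that all eigenvalues of ${\bf X}_{\mathcal{J}}^T{\bf X}_{\mathcal{J}}$ lie in $[1-\delta,1+\delta]$ whenever $card(\mathcal{J})\leq m$. The hypothesis of [1] is

$$
\delta_{k_0+1}<\frac{1}{\sqrt{k_0+1}}. \tag{3}
$$

**Lemma 1.** *Assume (3). Every nonzero ${\bf u}\in\mathbb{R}^p$ supported in $\mathcal{S}$ satisfies*

$$
\max_{j\notin\mathcal{S}}|{\bf X}_j^T{\bf X}{\bf u}|<\max_{i\in\mathcal{S}}|{\bf X}_i^T{\bf X}{\bf u}|. \tag{4}
$$

*Proof.* Given in Appendix A.

Thus a nonzero combination of the true columns always has its largest correlation with a true column.

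*Remark 1.* The statement of Lemma 1 is due to Mo [10, Lemma II.2], and [11] gives a quantitative version for noisy data. Mo's proof uses a quadratic identity with a specially chosen parameter. Appendix A instead compares the correlation vector directly with ${\bf u}$. Davenport and Wakin [12] used this kind of comparison to obtain the more restrictive condition $\delta_{k_0+1}<1/(3\sqrt{k_0})$.

## III. Residual ratio techniques

Both techniques are based on the ratios

$$
RR(k)=\frac{\|{\bf r}^k\|_2}{\|{\bf r}^{k-1}\|_2}\in[0,1],\qquad k=1,\dots,k_{max}.
$$

We need only one property of the noise.

**Definition 2.** A vector ${\bf z}\in\mathbb{R}^n$ is *generic* if ${\bf z}\notin col({\bf X}_{\mathcal{J}})$ for every $\mathcal{J}$ with $card(\mathcal{J})\leq k_{max}$.

Since $k_{max}<n$, the excluded vectors form a finite union of proper subspaces. This union has Lebesgue measure zero, so the vector ${\bf z}$ in (1) is almost surely generic. The next lemma is deterministic.

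**Lemma 2.** *Assume (3). Fix a generic ${\bf z}$ and run OMP on ${\bf y}={\bf X}\boldsymbol{\beta}+\sigma{\bf z}$. Then $\mathcal{S}_{k_0}=\mathcal{S}$ for small $\sigma$, and*

$$
\|{\bf r}^k\|_2\asymp
\begin{cases}
1, & 0\leq k<k_0,\\
\sigma, & k_0\leq k\leq k_{max}.
\end{cases} \tag{5}
$$

*Proof.* Given in Appendix B.

The residual norm changes its order exactly once, at iteration $k_0$. Dividing consecutive norms in (5) gives

$$
RR(k_0)\asymp\sigma,\qquad RR(k)\asymp1\quad\text{for all }k\neq k_0. \tag{6}
$$

### A. Residual ratio minimization

The RRM estimate of [1] is

$$
\mathcal{S}_{RRM}=\mathcal{S}_{k_{RRM}},\qquad k_{RRM}=\underset{1\leq k\leq k_{max}}{\arg\min}\,RR(k).
$$

By (6), only one ratio tends to zero. This yields Theorem 1 of [1].

**Theorem 1.** *If $\delta_{k_0+1}<1/\sqrt{k_0+1}$, then $\mathbb{P}(\mathcal{S}_{RRM}=\mathcal{S})\to1$ as $\sigma^2\to0$.*

*Proof.* Given in Appendix C.

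### B. Residual ratio thresholding with adaptation

RRTA has two fixed parameters, $PFD_{finite}>0$ and $q>0$. It uses the thresholds of [7] at a data dependent level $\alpha^*$:

$$
\Gamma^{\alpha}_{RRT}(k)=\sqrt{F^{-1}_{\frac{n-k}{2},\frac12}\left(\frac{\alpha}{k_{max}(p-k+1)}\right)},\qquad
\alpha^*=\min\Big(PFD_{finite},\ \min_k RR(k)^q\Big).
$$

This is the level in the definition of RRTA in [1]. The "arg min" printed in Theorem 3 there stands for this minimum. The estimate is

$$
\mathcal{S}_{RRTA}=\mathcal{S}_{k_{RRTA}},\qquad k_{RRTA}=\max\{k:RR(k)<\Gamma^{\alpha^*}_{RRT}(k)\}.
$$

If no index passes the test, we count the outcome as an error.

Since $F_{a,b}$ is strictly increasing on $[0,1]$, the index $k$ passes exactly when

$$
T(k):=k_{max}(p-k+1)\,F_{\frac{n-k}{2},\frac12}\big(RR(k)^2\big)<\alpha^*. \tag{7}
$$

To estimate $T(k)$, substitute $t=xs$ in the Beta integral:

$$
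F_{a,\frac12}(x)=\frac{x^a}{B(a,\frac12)}\int_0^1 s^{a-1}(1-xs)^{-1/2}\,ds .
$$

As $1\leq(1-xs)^{-1/2}\leq(1-s)^{-1/2}$, we obtain

$$
\frac{x^a}{aB(a,\frac12)}\leq F_{a,\frac12}(x)\leq x^a\qquad(a>0,\ 0\leq x\leq1). \tag{8}
$$

Together, (6)–(8) yield Theorem 3 of [1].

**Theorem 2.** *If $\delta_{k_0+1}<1/\sqrt{k_0+1}$, $PFD_{finite}>0$ and $0<q<n-k_0$, then $\mathbb{P}(\mathcal{S}_{RRTA}=\mathcal{S})\to1$ as $\sigma^2\to0$.*

*Proof.* Given in Appendix D.

*Remark 2.* The restriction $q<n-k_0$ is necessary. For $a=(n-k_0)/2$,

$$
aB(a,\tfrac12)=(a+\tfrac12)B(a+1,\tfrac12)\leq(a+\tfrac12)B(1,\tfrac12)=n-k_0+1\leq p-k_0+1 .
$$

Hence (8) gives $T(k_0)\geq RR(k_0)^{n-k_0}$. If $q\geq n-k_0$, then $T(k_0)\geq RR(k_0)^q\geq\alpha^*$. The index $k_0$ then fails (7) at every SNR, so RRTA never returns $\mathcal{S}$.

### C. The two proofs: A discussion

*Remark 3.* Table II lists the ingredients of the proof in [1] and what replaces each of them.

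**Table II: Ingredients of the two proofs**

| Task | In [1] | Here |
|---|---|---|
| First $k_0$ selections | Quoted noisy recovery guarantee (Lemma 1) | Inequality (9) and continuity |
| $RR(k)$ for $k<k_0$ | RIC bounds for projected submatrices (Lemma 5) | The residuals have nonzero limits |
| $RR(k)$ for $k>k_0$ | Quoted Beta quantile bound (Lemma 2) | ${\bf z}$ avoids finitely many subspaces |
| Passage to the limit | Four events and a finite SNR bound (Appendices C, D) | Bounded convergence |
| RRTA test | Truncation of the random level and a series for $F^{-1}_{a,b}$ (Appendices E, F) | Comparison of exponents using (8) |

*Remark 4.* Condition (3) is used only to obtain (4). The proof therefore also covers the two alternative conditions discussed in [1], through the following standard estimates (see [13]).

Under the exact recovery condition, ${\bf X}_{\mathcal{S}}$ has full column rank and $\|{\bf X}_{\mathcal{S}}^{\dagger}{\bf X}_j\|_1<1$ for all $j\notin\mathcal{S}$, where $\dagger$ denotes the pseudoinverse. Then ${\bf X}_{\mathcal{S}}^T{\bf X}{\bf u}\neq{\bf 0}$, and (4) follows by applying Hölder's inequality to

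$$
{\bf X}_j^T{\bf X}{\bf u}=({\bf X}_{\mathcal{S}}^{\dagger}{\bf X}_j)^T{\bf X}_{\mathcal{S}}^T{\bf X}{\bf u}.
$$

Under mutual incoherence, the columns have unit norm and $\mu=\max_{i\neq j}|{\bf X}_i^T{\bf X}_j|<1/(2k_0-1)$. The left side of (4) is then at most $k_0\mu\|{\bf u}\|_\infty$. The right side is at least $(1-(k_0-1)\mu)\|{\bf u}\|_\infty$, which is strictly larger.

*Remark 5.* Gaussianity is used only to ensure that ${\bf z}$ is almost surely generic. Both theorems thus hold, with the same thresholds, whenever ${\bf w}=\sigma{\bf z}$ and ${\bf z}$ has a fixed density on $\mathbb{R}^n$. The entries of ${\bf z}$ may be dependent, biased or heavy tailed.

## IV. Conclusion

The high SNR consistency of RRM and RRTA follows from one deterministic fact. Along almost every noise direction, the OMP residual norm falls from order $1$ to order $\sigma$ at iteration $k_0$ and keeps that order up to iteration $k_{max}$. RRM locates this drop directly, and RRTA locates it whenever $0<q<n-k_0$.

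## Appendix A: Proof of Lemma 1

Fix $j\notin\mathcal{S}$ and let $\mathcal{T}=\mathcal{S}\cup\{j\}$. Define two vectors indexed by $\mathcal{T}$:

$$
{\bf g}={\bf X}_{\mathcal{T}}^T{\bf X}{\bf u},\qquad
{\bf h}={\bf g}-{\bf u}_{\mathcal{T}}=({\bf X}_{\mathcal{T}}^T{\bf X}_{\mathcal{T}}-{\bf I}){\bf u}_{\mathcal{T}}.
$$

The definition of the RIC gives $\|{\bf h}\|_2\leq\delta_{k_0+1}\|{\bf u}\|_2$. Also, ${\bf h}_j={\bf g}_j$ because ${\bf u}_j=0$.

Suppose that $\|{\bf g}_{\mathcal{S}}\|_\infty\leq|{\bf g}_j|$. Then

$$
\|{\bf u}\|_2
\overset{(a)}{\leq}\|{\bf g}_{\mathcal{S}}\|_2+\|{\bf h}_{\mathcal{S}}\|_2
\overset{(b)}{\leq}\sqrt{k_0}\,|{\bf h}_j|+\|{\bf h}_{\mathcal{S}}\|_2
\overset{(c)}{\leq}\sqrt{k_0+1}\,\|{\bf h}\|_2
\overset{(d)}{<}\|{\bf u}\|_2. \tag{9}
$$

Here (a) is the triangle inequality, (b) uses the supposition, (c) is the Cauchy–Schwarz inequality in $\mathbb{R}^2$, and (d) uses (3) and ${\bf u}\neq{\bf 0}$. This contradiction shows that $|{\bf g}_j|<\|{\bf g}_{\mathcal{S}}\|_\infty$ for every $j\notin\mathcal{S}$, which is (4). ∎

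## Appendix B: Proof of Lemma 2

For each fixed set $\mathcal{J}$ with $card(\mathcal{J})\leq k_{max}$, let

$$
{\bf r}(\mathcal{J})=({\bf I}_n-{\bf P}_{\mathcal{J}}){\bf X}\boldsymbol{\beta}+\sigma({\bf I}_n-{\bf P}_{\mathcal{J}}){\bf z}, \tag{10}
$$

so that ${\bf r}^k={\bf r}(\mathcal{S}_k)$.

**Case 1: $\mathcal{J}\subsetneq\mathcal{S}$.** The vector ${\bf P}_{\mathcal{J}}{\bf X}\boldsymbol{\beta}$ is a combination of the columns in $\mathcal{J}$. Hence the first term of (10) equals ${\bf X}{\bf u}$, where ${\bf u}$ is supported in $\mathcal{S}$ and agrees with $\boldsymbol{\beta}$ on $\mathcal{S}\setminus\mathcal{J}$. Thus ${\bf u}\neq{\bf 0}$, so (4) holds, and in particular ${\bf X}{\bf u}\neq{\bf 0}$. Since ${\bf r}(\mathcal{J})\to{\bf X}{\bf u}$ as $\sigma\to0$, we have $\|{\bf r}(\mathcal{J})\|_2\asymp1$ and, for small $\sigma$,

$$
\max_{j\notin\mathcal{S}}|{\bf X}_j^T{\bf r}(\mathcal{J})|<\max_{i\in\mathcal{S}}|{\bf X}_i^T{\bf r}(\mathcal{J})|. \tag{11}
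$$

The maximum on the right is attained in $\mathcal{S}\setminus\mathcal{J}$, because ${\bf X}_{\mathcal{J}}^T{\bf r}(\mathcal{J})={\bf 0}$.

**Case 2: $\mathcal{J}\supseteq\mathcal{S}$.** The first term of (10) vanishes. Since ${\bf z}$ is generic, $({\bf I}_n-{\bf P}_{\mathcal{J}}){\bf z}\neq{\bf 0}$. Hence $\|{\bf r}(\mathcal{J})\|_2\asymp\sigma$.

There are finitely many sets $\mathcal{J}$, so one choice of $c$, $C$ and $\sigma_0$ serves all the sets in both cases. The conclusions therefore apply to the sets chosen by OMP, however these depend on $\sigma$.

Let $\sigma<\sigma_0$. By (11), whenever the current support is a proper subset of $\mathcal{S}$, OMP adds a new element of $\mathcal{S}$. Starting from $\mathcal{S}_0=\emptyset$, we obtain $\mathcal{S}_k\subsetneq\mathcal{S}$ for $k<k_0$, then $\mathcal{S}_{k_0}=\mathcal{S}$, and then $\mathcal{S}_k\supseteq\mathcal{S}$ for $k>k_0$. Cases 1 and 2 now give (5). ∎

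## Appendix C: Proof of Theorem 1

Fix a generic ${\bf z}$. By (6), $RR(k_0)\to0$, while the finitely many other ratios stay bounded away from zero. For small $\sigma$, the unique minimizer is therefore $k_0$, and Lemma 2 gives $\mathcal{S}_{RRM}=\mathcal{S}_{k_0}=\mathcal{S}$.

Since ${\bf z}$ is almost surely generic, the indicator of $\{\mathcal{S}_{RRM}\neq\mathcal{S}\}$ tends to zero almost surely as $\sigma\to0$. By bounded convergence, so does its expectation $\mathbb{P}(\mathcal{S}_{RRM}\neq\mathcal{S})$. ∎

## Appendix D: Proof of Theorem 2

Fix a generic ${\bf z}$. By (8), $T(k)\asymp RR(k)^{n-k}$. Hence (6) gives

$$
T(k_0)\asymp\sigma^{n-k_0},\qquad \alpha^*\asymp\sigma^{q},\qquad T(k)\asymp1\quad(k\neq k_0).
$$

Since $0<q<n-k_0$, for small $\sigma$ we have $T(k_0)<\alpha^*$ and $\alpha^*<T(k)$ for all $k\neq k_0$. Thus $k_0$ is the only index that passes (7), and Lemma 2 gives $\mathcal{S}_{RRTA}=\mathcal{S}_{k_0}=\mathcal{S}$. Bounded convergence, as in Appendix C, completes the proof. ∎
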